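\documentclass[a4paper]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sK}{\mathsf{K}}

\title{Sharp Conditional Propagation of Chaos in Total Variation\\ for Balanced Hawkes Networks on a Bounded Time Window}
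\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a mean-field Hawkes network of $N$ exciting and $N$ inhibiting particles, with an exponential kernel and interactions of size $N^{-1/2}$. Its limit is a family of Cox processes driven by one diffusion, which is a Cox--Ingersoll--Ross (CIR) process for the rate function $ax_+$. We compute the asymptotic total variation distance between the spike trains of $k$ particles of each type and their limit, uniformly in $1\le k\le N$. If the types are known, the distance vanishes if and only if $k=o(N^{2/3})$. If they are hidden, it vanishes if and only if $k=o(N)$, and it stays away from one even for the whole network. If the trains are pooled, it always vanishes. With bounded centered random weights, the whole network converges in total variation if and only if the third moment of the weights is zero. Throughout, the horizon is fixed and the initial potential has a density. The rate function is Lipschitz and non-decreasing, and it is smooth with a positive derivative on the range of the diffusion. In the CIR case, the last requirement is the Feller condition.
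\end{abstract}

\section{Introduction}

Hawkes processes \cite{hawkes} describe events that change the rate of later events. They are a standard model for the spikes of neurons and for the orders sent to a market. Their usual competitor is the Cox process, whose rate fluctuates for external reasons and is not affected by the events. Choosing between the two means deciding whether a system produces its own fluctuations or follows a common input. The difficulty of this choice already appears in \cite{hawkes}, and it is the subject of the recent works \cite{jung,hawkescox}.

The question is especially delicate for large networks in which excitation and inhibition balance each other. Consider counting processes $Z^{N,+,j},Z^{N,-,j}$ ($1\le j\le N$) without common jumps, each with intensity $f(X^N_{t-})$, where the potential solves
\begin{equation}\label{eq:XN}
dX^N_t=b(X^N_t)\,dt+\frac1{\sqrt N}\sum_{j=1}^N\left(dZ^{N,+,j}_t-dZ^{N,-,j}_t\right),\qquad b(x)=\alpha(v_0-x).
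\end{equation}
As $N$ grows, the potential approaches the diffusion
\begin{equation}\label{eq:Xbar}
d\bar X_t=b(\bar X_t)\,dt+\sqrt{2f(\bar X_t)}\,dB_t,
\end{equation}
and any fixed number of particles become, given $\bar X$, independent Poisson processes with rate $f(\bar X_t)$. This is called conditional propagation of chaos. All the noise in \eqref{eq:XN} is produced by the spikes, yet in the limit the spikes have no effect on the potential.

This limit was established by Erny, L\"ocherbach and Loukianova \cite{ell22} for a version of \eqref{eq:XN} with centered random weights. Related models and quantitative results can be found in \cite{ell21,ell23,prs,bally}. Belmabrouk, Ben Alaya and Erny \cite{bbe} treat $f(x)=ax_+$, for which \eqref{eq:Xbar} is a CIR process. Under the condition $\alpha v_0>4a$, they use the limit to estimate $(v_0,\alpha,a)$ from the potential. In their simulations, the maximum likelihood estimator based on the times and types of all the events is far more accurate for $(v_0,\alpha)$, and it improves with $N$. They point out, however, that these data are hard to collect. This leads to the question that we answer here: \emph{how much of the network must be recorded before the data differ from those of the limit model?}

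With the classical scaling $1/N$, such a question concerns the size of chaos, and the typical answer is that $o(N)$ particles behave like their limit \cite{bz,lacker}. To our knowledge, no threshold was known in the diffusive scaling. We find that the answer depends on what is known about each spike. Let $f(x)=ax_+$ with $\alpha v_0\ge a$, let the initial potential have a density, and record $k$ particles of each type on a fixed interval $[0,T]$. Put $\Psi(u)=\PP(|G|\le u/2)$, with $G$ standard Gaussian. Up to an error that vanishes uniformly in $k\le N$, the total variation distance to the limit equals
$$\Psi\left(\sqrt{\frac{aT\,k^{3/2}}{N}}\right),\qquad \Psi\left(\frac{aT\,k}{2N}\right),\qquad 0,$$
according to whether the types of the particles are known, the types are hidden, or the spike trains are pooled. In particular, when the types are hidden, no test based on all the $2N$ spike trains separates the network from a common input with vanishing errors.

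The exponent $2/3$ has a simple explanation. The recorded spikes resolve the potential on the time scale $k^{-1/2}$, so they provide of order $\sqrt k$ increments of it. The recorded particles account for a fraction $k/N$ of the variance of each increment. The information on their feedback is therefore of order $k^{3/2}/N$. The other two answers are less apparent. When $k=N$, a change of the intensity of the size $N^{-1/2}$ of one single jump already has an effect of order one on the log-likelihood.

We therefore work with the conditional law of the potential given the spikes, and expand it beyond its Gaussian approximation. The idea of comparing the optimal filter with a simple recursive one comes from small-noise filtering \cite{picard}, and Hermite coordinates for filters are classical. Here the signal jumps at the observation times, and we control all the Hermite coefficients at once by a weighted energy estimate. The fraction of recorded particles turns out to cancel from the first correction to the intensity. For hidden types, we reduce the problem to one in which every spike carries a very noisy copy of its type. This step combines hypercontractivity on the discrete cube \cite{bonami,odonnell} with the usual second moment computation for mixtures \cite{ingster}.

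Section~\ref{sec:stat} describes the observations and Section~\ref{sec:main} states the results. Section~\ref{sec:lik} expands the likelihood. Section~\ref{sec:known} treats known types, pooled trains and random weights, and Section~\ref{sec:hidden} treats hidden types. Appendices~\ref{app:gen} and~\ref{app:apriori} contain two technical proofs, and Appendix~\ref{app:tools} recalls the classical tools that we use.

\section{Statistical model}\label{sec:stat}

We fix $T>0$, $\alpha>0$ and $v_0\in\R$.

\begin{assumption}\label{ass}
The function $f:\R\to\R_+$ is Lipschitz and non-decreasing. There is an open interval $J$ on which $f$ is $C^\infty$ and $f'>0$. The variables $X^N_0$ and $\bar X_0$ have the same density $p_0$ on $J$, independent of $N$, and almost surely $\bar X$ does not leave $J$.
\end{assumption}

For $f(x)=ax_+$, the conditions on $f$ and $\bar X$ hold with $J=(0,\infty)$ when $\alpha v_0\ge a$. For the logistic and softplus functions, they hold with $J=\R$.

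The potential is not observed. We record the particles $Z^{N,\pm,j}$, $1\le j\le k$, on $[0,T]$, in one of three ways.
\begin{enumerate}
\item The \emph{typed record} consists of the $2k$ spike trains together with their types.
\item The \emph{anonymous record} consists of the $2k$ trains listed in a uniformly random order. One knows which spikes come from the same particle, but not which particles are exciting.
\item The \emph{pooled record} is the sum of the $2k$ trains.
\end{enumerate}
The same records are defined for the limit system, whose $2k$ trains are, given $\bar X$, independent Poisson processes with rate $f(\bar X_t)$. We denote by $d^{\rm typ}_{N,k}$, $d^{\rm ano}_{N,k}$ and $d^{\rm pool}_{N,k}$ the total variation distances $\sup_E|P(E)-\bar P(E)|$ between the laws $P,\bar P$ of the records in the two systems. One minus this distance is the smallest sum of the two error probabilities of a test. Clearly
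\begin{equation}\label{eq:mono}
d^{\rm pool}_{N,k}\le d^{\rm ano}_{N,k}\le d^{\rm typ}_{N,k},\qquad\text{and } d^{\rm typ}_{N,k}\text{ is non-decreasing in }k.
\end{equation}

\section{Main results}\label{sec:main}

Notice that $\Psi(u)$ is the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(u,1)$. The limits involve the two positive random variables
$$\Lambda=\int_0^Tf'(\bar X_t)\,dt\qquad\text{and}\qquad\Xi=\int_0^T\frac{f'(\bar X_t)^2}{f(\bar X_t)}\,dt.$$

\begin{theorem}\label{T1}
Under Assumption~\ref{ass}, as $N\to\infty$ and uniformly in $1\le k\le N$,
\begin{itemize}
\item[$(i)$] $d^{\rm typ}_{N,k}=\E\left[\Psi\left(\sqrt{k^{3/2}\Lambda/N}\right)\right]+o(1)$,
\item[$(ii)$] $d^{\rm ano}_{N,k}=\E\left[\Psi\left(k\Lambda/(2N)\right)\right]+o(1)$,
\item[$(iii)$] $d^{\rm pool}_{N,k}=o(1)$.
\end{itemize}
Moreover, for every sequence $k=k_N\le N$, the laws of the anonymous record in the network and in the limit system are mutually contiguous.
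\end{theorem}

In the CIR case $\Lambda=aT$, which gives the formulas of the introduction. The next corollary shows that the improvement with $N$ observed in \cite{bbe} for the maximum likelihood estimator of $(v_0,\alpha)$ requires the knowledge of the types.

\begin{corollary}\label{cor}
Let $f(x)=ax_+$, and fix $a$, $T$ and a density $p_0$ on $(0,\infty)$. For any two values of $(v_0,\alpha)$ with $\alpha v_0\ge a$, the laws of the anonymous record of all the $2N$ particles are mutually contiguous. Hence neither $v_0$ nor $\alpha$ can be estimated consistently from this record as $N\to\infty$.
\end{corollary}

Our last result concerns the model of \cite{ell22}. There are $2N$ particles with intensity $f(X^N_{t-})$. Between the spikes, $X^N$ has drift $b$. At each spike it jumps by $U/\sqrt N$, where the weights $U$ are i.i.d.\ and are not observed. Theorem~1.7 of the arXiv version of \cite{ell22} gives the weak convergence of a fixed number of spike trains. Under our assumptions, all the trains can be compared with the limit at once.

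\begin{theorem}\label{T2}
Suppose that Assumption~\ref{ass} holds, and that $U$ is bounded, with $\E[U]=0$ and $\E[U^2]=1$. The total variation distance between the $2N$ spike trains on $[0,T]$ and $2N$ trains of the limit system converges to
$$\E\left[\Psi\left(\tfrac16\left|\E[U^3]\right|\sqrt\Xi\right)\right].$$
In particular, it vanishes if and only if $\E[U^3]=0$.
\end{theorem}

\begin{remark}
The density $p_0$ allows us to start the filter from its Gaussian equilibrium. One may take, for instance, the invariant Gamma law of the CIR process. We do not treat a deterministic initial potential or a horizon growing with $N$.
\end{remark}

\section{Expansion of the likelihood}\label{sec:lik}

In this section $k\to\infty$ and $g=k^{-1/2}$. We define, on $J$,
$$\eps=\sqrt{\frac{gf'}{f}},\qquad\beta=\frac{2f'}{g},\qquad\theta=\frac{ff''}{(f')^2},\qquad\text{so that}\qquad 2kf=\frac{\beta}{\eps^2}.$$

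\paragraph{Marked systems.} All our models fit into one framework. The recorded events form a counting process $Y$ with intensity $2kf(X_{t-})$. Each event carries an independent copy of a pair $(\ell,U)$. The label $\ell\in\{-1,1\}$ is uniform and observed, and $Y^\ell$ counts the events with label $\ell$. The weight $U$ is not observed. It is bounded uniformly in $k$, and it satisfies $\E[U]=0$ and $\E[U^2|\ell]=\rho$ for a constant $\rho\in[0,1]$. The potential solves
$$dX_t=b(X_t)\,dt+gU\,dY_t+dX^{\rm hid}_t.$$
Either $X^{\rm hid}$ makes jumps $\pm gh$, each at rate $k(1-\rho)h^{-2}f(X_{t-})$, for some $h\in(0,1]$, or $dX^{\rm hid}_t=\sqrt{2(1-\rho)f(X_t)}\,dB_t$. We set
$$\varsigma=\E[U^3],\qquad\tau=g^{-1/2}\,\E[\ell U].$$
All these quantities may depend on $k$. We need three examples.
\begin{itemize}
\item For the network \eqref{eq:XN}, $\rho=k/N$, $h=\sqrt\rho$, and $U$ is $\sqrt\rho$ times the type of the spike. As label we take the type multiplied by an independent sign of mean $r\in[0,1]$. Then $\varsigma=0$ and $\tau=r\sqrt{k^{3/2}/N}$.
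\item For the limit system, $U=0$ and $X^{\rm hid}$ is the Brownian term. Then $\varsigma=\tau=0$.
\item For Theorem~\ref{T2}, $k=N$, $\rho=1$ and $\ell$ is independent of $U$. Then $\tau=0$.
\end{itemize}

Let $m_0$ have density $p_0$, and let $\xi_0$ be an independent standard Gaussian variable. We start every marked system from $X_0=m_0+g\xi_0/\eps(m_0)$. The density of $X_0$ tends to $p_0$ in $L^1$. Indeed, this follows from Scheff\'e's lemma if $p_0$ is continuous with compact support in $J$, and then in general by density. This change of initial condition thus modifies our distances by $o(1)$. For the moment we add $m_0$ to the data. We denote by $\bP$ the law of $(m_0,Y^+,Y^-)$ on $[0,T]$, and by $(\cG_t)$ the filtration of these data.

\paragraph{The reference law.} We follow the potential with the $(\cG_t)$-adapted process
\begin{equation}\label{eq:m}
dm_t=b(m_t)\,dt+g\left(dY_t-2kf(m_t)\,dt\right).
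\end{equation}
Functions written without argument are evaluated at $m_t$, and stochastic integrands are taken at $t-$. Let $\bQ$ be the law under which $m_0$ has density $p_0$ and each $Y^\ell$ has intensity $kf(m_{t-})$. For $f(x)=ax_+$, this makes $Y$ a nearly unstable linear Hawkes process, as in \cite{jr}. Put
$$dM^\ell=\eps\,(dY^\ell-kf\,dt),\qquad M=M^++M^-,\qquad\tilde M=M^+-M^-.$$
Under $\bQ$, these are local martingales with $d\langle M\rangle=d\langle\tilde M\rangle=\beta\,dt$ and $\langle M,\tilde M\rangle=0$. Given a smooth function $u$ on $J$, define three processes starting from zero by
\begin{equation}\label{eq:fast}
dq=-2\beta q\,dt+u\,dM,\qquad dp=-\beta p\,dt+q\,dM,\qquad dy=-\beta y\,dt+d\tilde M,
\end{equation}
and set
$$\Delta[u]=\sqrt g\int_0^Tp\,dM,\qquad\tilde\Delta=\sqrt g\int_0^Ty\,dM.$$
They are given arbitrary values if $m$ leaves $J$. We write $t_1<\dots<t_n$ for the event times and $\ell_1,\dots,\ell_n$ for their labels. For a compact interval $J_0\subset J$, let
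$$\sigma=T\wedge\inf\{t:m_t\notin J_0\},\qquad\Omega_0=\{m_t\in J_0\text{ for all }t\le T\}.$$

The expansion is stated in the next three propositions.

\begin{proposition}\label{P1}
The following holds under $\bQ$.
\begin{itemize}
\item[$(i)$] Jointly for finitely many functions $u$, the triple $(m,\Delta[u],\tilde\Delta)$ converges in law to
$$\left(\bar X,\ \frac12\int_0^T\big(u\sqrt{f'}\big)(\bar X_t)\,dW_t,\ \int_0^T\sqrt{f'(\bar X_t)}\,d\tilde W_t\right),$$
where $(W,\tilde W)$ is a planar Brownian motion independent of $\bar X$. In particular, $\liminf_k\bQ(\Omega_0)\to1$ as $J_0\uparrow J$.
\item[$(ii)$] The variables $\Delta[u]$ and $\int_0^Tu(m_t)\,dt$ differ by $o_\bQ(1)$ from functions of the event times alone. There are functions $c_j\in[-1,1]$ of the event times alone such that
$$\tilde\Delta=\sqrt g\sum_{j=1}^nc_j\ell_j+o_\bQ(1),\qquad\max_j|c_j|=o_\bQ(1).$$
\end{itemize}
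\end{proposition}

\begin{proposition}\label{P2}
Consider marked systems with $\varsigma$ fixed and $\tau$ bounded. Let $L$ be the density of the absolutely continuous part of $\bP$ with respect to $\bQ$, and let
$$u_\varsigma=\sqrt{\frac{f'}f}\left(\theta+\frac{\varsigma-1}3\right).$$
Then
$$L=\exp\left(\Delta[u_\varsigma]+\tau\tilde\Delta-\frac12\int_0^Tf'\left(\frac{u_\varsigma^2}4+\tau^2\right)dt\right)+o_\bQ(1).$$
\end{proposition}

\begin{proposition}\label{P3}
Consider marked systems, with no condition on $\tau$. For each $J_0$, there exists $C$ such that $\bP(E\cap\Omega_0)\le e^{C/g}\,\bQ(E)+o(1)$, uniformly in the event $E$.
\end{proposition}

The essential feature of Proposition~\ref{P2} is that $\rho$ and $h$ do not appear in it.

\paragraph{Localization.} In the proofs we fix $J_0$, on which the constants $c,C$ may depend. We work on the event $m_0\in J_0$, since otherwise $\sigma=0$. Up to time $\sigma$, $\eps$ is of order $\sqrt g$ and $\beta$ is of order $1/g$. By \eqref{eq:m} and Taylor's formula, every smooth function $v$ satisfies
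\begin{equation}\label{eq:slow}
dv(m_t)=O(1)\,dt+O(\sqrt g)\,dM_t.
\end{equation}
Let $J_1\subset J$ be a compact interval containing $J_0$ in its interior. In the dynamics of $(X,Y)$, we replace $f$ by the continuous function $f_1$ that equals $f$ on $J_1$ and is constant on each side of $J_1$. We define
$$\xi_t=\frac{\eps(m_t)}g\,(X_t-m_t),\qquad F_t=\frac{f_1(X_t)}{f(m_t)},\qquad R=\ln\frac1g,\qquad\zeta_x=\inf\{t:|\xi_t|\ge x\}.$$
Before $\sigma$ we have $c\le F\le C$. The modified and the original systems agree up to time $\sigma\wedge\zeta_R$. By Lemma~\ref{L2}.$(i)$ below, their laws on $\cG_\sigma$ therefore differ by $o(1)$ in total variation.

For a test function $\varphi$, let $\beta\,\cA\varphi$ be the drift of $\varphi(\xi_t)$ given by the generator of $(X,m)$. If $\xi^+$ is the value of $\xi$ just after a recorded event, put
$$\cB^\ell\varphi=\eps^{-1}\left(F\,\E[\varphi(\xi^+)\,|\,\ell]-\varphi(\xi)\right).$$
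Both $\cA\varphi$ and $\cB^\ell\varphi$ are functions of $(\xi,m)$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{L1}
Let $\varphi$ be smooth, with values in a Hilbert space, and let $\kappa=(1-\theta)/2$. For $m\in J_0$ and $|\xi|\le6R$,
\begin{align*}
\cA\varphi&=\varphi''-\xi\varphi'+\eps\,\cA_1\varphi+\mathrm{rem},\\
\cB^\ell\varphi&=\xi\varphi-\varphi'+\eps\,\cB_1\varphi+\ell\tau\sqrt g\,\varphi'+\mathrm{rem},
\end{align*}
where the second line assumes that $\tau$ is bounded, and
\begin{align*}
\cA_1\varphi&=\left(\kappa-\frac{\xi^2}2\right)\varphi'+(1+\kappa)\,\xi\varphi''+\frac{\varsigma-3\rho-1}6\,\varphi''',\\
\cB_1\varphi&=\frac\theta2\,\xi^2\varphi-(1+\kappa)\,\xi\varphi'+\frac{1+\rho}2\,\varphi'',\\
\|\mathrm{rem}\|&\le Cg\,(1+|\xi|)^C\max_{j\le4}\ \sup_{|x-\xi|\le C\sqrt g}\|\varphi^{(j)}(x)\|.
\end{align*}
\end{lemma}

\begin{lemma}\label{L2}$ $
\begin{itemize}
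\item[$(i)$] In any marked system, $\PP(\zeta_R\le\sigma)$ tends to zero faster than every power of $g$. Moreover, $\E\int_0^\sigma w(\xi_t)^2dt\le C$, where $w(x)=e^{2x^2/9}\,\mathbf 1_{\{|x|\le3R\}}$.
\item[$(ii)$] Suppose that, up to a stopping time $\sigma'\le\sigma$, each $Y^\ell$ has intensity $kf(m)D$ with $|D-1|\le C\sqrt g$. Then $V=1+q^4+p^4+y^4$ satisfies
$$\E\int_0^{\sigma'}V_t\,dt\le C,\qquad\E[V_{\sigma'}]\le\frac Cg,\qquad\PP\Big(\sup_{t\le\sigma'}V_t>x\Big)\le\frac C{gx}.$$
\end{itemize}
\end{lemma}

\subsection{Proof of Proposition~\ref{P1}}

{\it Step~1: averaging.} We write $\approx$ between two processes whose difference tends to zero in $\bQ$-probability, uniformly on $[0,\sigma]$. Let $Z$ be one of $y,\,p,\,py,\,y^2,\,q^2,\,p^2$. By It\^o's formula,
$$dZ=\beta A^Z\,dt+\sum_\ell O(\sqrt V)\,dM^\ell,$$
where $A^Z$ equals respectively
$$-y,\qquad-p,\qquad-2py,\qquad1-2y^2,\qquad u^2-4q^2,\qquad q^2-2p^2.$$
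For a smooth $v$, we apply integration by parts to $g\,(v/2f')(m_t)\,Z_t$, using \eqref{eq:slow} and Lemma~\ref{L2}.$(ii)$. This expresses $\int vA^Zdt$ as the sum of three terms: a boundary term that is uniformly $O_\bQ(\sqrt g)$, a martingale with expected bracket $O(g)$, and a process with expected total variation $O(\sqrt g)$. Hence $\int vA^Zdt\approx0$, which gives
\begin{equation}\label{eq:avg}
\int vy\,dt\approx\int vp\,dt\approx\int vpy\,dt\approx0,\quad\int vy^2dt\approx\frac12\int v\,dt,\quad\int vp^2dt\approx\frac18\int vu^2dt.
\end{equation}

{\it Step~2: convergence in law.} The process $m$ has drift $b(m)$, and its martingale part $\int(g/\eps)\,dM$ has bracket $\int2f\,dt$. Since $g\beta=2f'$, \eqref{eq:avg} shows that
$$\Big\langle\sqrt g\int p\,dM\Big\rangle\approx\frac14\int f'u^2dt,\qquad\Big\langle\sqrt g\int y\,dM\Big\rangle\approx\int f'dt,$$
and that the brackets between these three martingales are $\approx0$. As $p$ is linear in $u$, the brackets for several functions $u$ follow by polarization. By Lemma~\ref{L2}.$(ii)$, the largest jump before $\sigma$ tends to zero in $L^2$. The limit martingale problem is well posed and $\bar X$ stays in $J$. Item $(i)$ follows from the diffusion approximation theorem \cite[Theorem~7.4.1]{ek}, localized to compact subsets of $J$.

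{\it Step~3: removing $m_0$.} Let $\hat m$ solve \eqref{eq:m} from a fixed point of $J$. It is a function of the event times. The difference $\hat m-m$ is continuous, with derivative
$$-\alpha(\hat m-m)-\frac2g\left(f(\hat m)-f(m)\right).$$
Since $f$ is non-decreasing and $f'\ge c$ on $J_1$, we get $|\hat m_t-m_t|\le Ce^{-ct/g}$ on $\Omega_0$.

We now repeat the construction of $\Delta[u]$ and $\tilde\Delta$ with $\hat m$ in place of $m$. We start the equations \eqref{eq:fast} from zero at time $\sqrt g$, and we take the final integrals over $(2\sqrt g,T]$. The system \eqref{eq:fast} is triangular and damped at a rate at least $c/g$. On $\Omega_0\cap\{Y_T\le g^{-3}\}$, its solution and the total variation of its driving terms are at most $g^{-C}$. On this event, the two constructions thus differ on $[2\sqrt g,T]$ by at most $g^{-C}e^{-c/\sqrt g}$. Moreover $\bQ(\Omega_0,\,Y_T>g^{-3})\to0$, and the omitted integrals over $[0,2\sqrt g\wedge\sigma]$ have second moments $O(\sqrt g)$ by \eqref{eq:dynkin}. The integral $\int_0^T u(m_t)\,dt$ is handled by the same substitution. This proves the first claim of $(ii)$.

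We have $d\tilde M=\eps\,(dY^+-dY^-)$, while $m$ and $M$ do not depend on the labels. So the new version of $\tilde\Delta$ equals $\sqrt g\sum_jc_j\ell_j$, where $c_j$ depends only on the event times and vanishes if $t_j\le\sqrt g$. Otherwise, up to an exponentially small error,
$$c_j=\eps(m_{t_j-})\int_{(t_j\vee2\sqrt g,\,T]}\exp\left(-\int_{t_j}^t\beta\,ds\right)dM_t.$$
Cutting the integral into intervals of length $g$ and integrating by parts, we obtain on $\Omega_0$
$$\max_j|c_j|\le C\sqrt g\sup_{|t-t'|\le g}|M_t-M_{t'}|+o_\bQ(1).$$
On each such interval, the oscillation of $M_{\cdot\wedge\sigma}$ has a bounded fourth moment, by the Burkholder--Davis--Gundy inequality. The supremum is therefore $O_\bQ(g^{-1/4})$, and $\max_j|c_j|=o_\bQ(1)$. Truncating the $c_j$ to $[-1,1]$ ends the proof. \qed

\subsection{Proof of Proposition~\ref{P2}}

Let $\pi_t$ be the conditional expectation given $\cG_t$, and let $D_t=\pi_t(F)$. In the filtration $(\cG_t)$, each $Y^\ell$ has intensity $kf(m)D$. As $k=g^{-2}$, we have to determine $D$ with an error $o(g)$. In this proof, $q$ and $p$ are built from $u=u_\varsigma$.

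{\it Step~1: Hermite coordinates.} Let $\gamma$ be the standard Gaussian law, and let $H=(H_i)_{i\ge1}$ be the sequence of its monic orthogonal polynomials. They satisfy
$$H_i'=iH_{i-1},\qquad H_i''-xH_i'=-iH_i,\qquad xH_i-H_i'=H_{i+1}.$$
For a sequence $z=(z_i)_{i\ge1}$, put $(\cN z)_i=iz_i$, $(Sz)_i=z_{i+1}$ and
$$\|z\|^2=\sum_{i\ge1}\frac{(3/4)^i}{i!}\,z_i^2,\qquad\|z\|_*^2=\langle z,\cN z\rangle.$$
The weights are chosen so that
\begin{equation}\label{eq:shift}
\|z\|\le\|z\|_*\qquad\text{and}\qquad\|Sz\|^2\le\tfrac43\|z\|_*^2.
\end{equation}
Mehler's formula reads $\sum_{i\ge0}s^iH_i(x)^2/i!=(1-s^2)^{-1/2}e^{sx^2/(1+s)}$. Using it with $s=7/9>3/4$, we get, for all integers $j,d\ge0$,
\begin{equation}\label{eq:mehler}
\|\cN^dH^{(j)}(x)\|\le C_{j,d}\,e^{7x^2/32}.
\end{equation}
Notice that $7/32<2/9$.

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-R,R]$ and to $0$ outside $[-2R,2R]$, with derivatives bounded uniformly in $g$. Set $\Phi=\chi H$. For every $\xi$, in the norm $\|\cdot\|$,
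\begin{equation}\label{eq:Phi}
\begin{aligned}
\cA\Phi&=-\cN\Phi+\eps\chi\,\cA_1H+O(g\,w),\\
\cB^\ell\Phi&=S\Phi+\eps\chi\,\cB_1H+\ell\tau\sqrt g\,\chi H'+O(g\,w).
\end{aligned}
\end{equation}
For $|\xi|\le R-1$, this follows from Lemma~\ref{L1} and \eqref{eq:mehler}. For $R-1\le|\xi|\le3R$, the same two results bound every term by $Ce^{-cR^2}w$. For $|\xi|>3R$, every term is zero.

By orthogonality, $\gamma(H')=(1,0,0,\dots)$ and
$$\gamma(\cA_1H)=\left(-\tfrac\theta2,\,0,\,3\nu_3,\,0,\dots\right),\qquad\gamma(\cB_1H)=(0,\,\nu_2,\,0,\dots),$$
where
$$\nu_2=\rho+2\theta-2,\qquad\nu_3=\frac{5+\varsigma}3-\theta-\rho.$$
The parameter $\rho$ cancels in the sum of these two coefficients:
\begin{equation}\label{eq:cancel}
\eps\,(\nu_2+\nu_3)=\sqrt g\,u_\varsigma.
\end{equation}

{\it Step~2: the approximate filter.} We compare $z_t=\pi_t(\Phi(\xi_t))$ with
$$z^*=\left(-\frac{\theta\eps}2+\sqrt g\,(p+\tau y),\ \ \sqrt g\,q,\ \ \eps\nu_3,\ \ 0,\dots\right),$$
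and we put $\delta=z-z^*$. Let $\eta\in(0,1)$ be a small constant, to be chosen later, and let
$$\bar\sigma=\sigma\wedge\inf\left\{t:\ \|\delta_t\|\ge\eta\ \text{ or }\ \|z^*_t\|\ge\eta\ \text{ or }\ \PP(\zeta_R\le\sigma\,|\,\cG_t)\ge g^2\right\}.$$
Before $\bar\sigma$, we have $\pi(1-\chi)\le g^2$. The expansion \eqref{eq:F} of $F$ then gives
\begin{equation}\label{eq:D}
D=1+\eps z_1+\frac\theta2\,\eps^2(1+z_2)+O(g^{3/2}R^3),\qquad\frac{|D-1|}\eps\le C\left(\|z\|+\sqrt g\right).
\end{equation}
In particular $|D-1|\le C\sqrt g$, and Lemma~\ref{L2}.$(ii)$ yields
\begin{equation}\label{eq:zstar}
\E\int_0^{\bar\sigma}\|z^*_t\|^4dt\le Cg^2,\qquad\E\|z^*_{\bar\sigma}\|^4\le Cg.
\end{equation}

We call a process $e$ \emph{small} if, for $t<\bar\sigma$,
$$\|e_t\|\le(C\eta+o(1))\|\delta_t\|+\varrho_t,\qquad\text{with}\qquad\E\int_0^{\bar\sigma}\varrho_t^2\,dt=o(g),$$
where $C$ does not depend on $\eta$. By Lemma~\ref{L2}.$(i)$ and \eqref{eq:zstar}, the processes
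\begin{equation}\label{eq:small}
o(\sqrt g)\,\pi(w),\qquad o(1)\,\|z\|,\qquad\left(\|z\|+\|z^*\|+\sqrt g\right)^2
\end{equation}
are small. Here the factors $o(\cdot)$ are deterministic.

{\it Step~3: the equation for $\delta$.} Let $\mathcal O$ be one of the operators $\cA_1$, $\cB_1$, $d/d\xi$. Each $\mathcal OH_i$ is the constant $\gamma(\mathcal OH_i)$ plus a finite linear combination of the $H_j$, $j\ge1$. We use this for the first $d$ coordinates, and \eqref{eq:mehler} for the others. This gives, before $\bar\sigma$,
$$\|\pi(\chi\,\mathcal OH)-\gamma(\mathcal OH)\|\le C_d\|z\|+Cg^2+\frac Cd\,\pi(w)\qquad(d\ge3).$$
Let $d\to\infty$ so slowly that $C_d\sqrt g\to0$. Then $\sqrt g$ times the left-hand side is small.

Introduce the innovation martingales $dI^\ell=\eps\,(dY^\ell-kfD\,dt)$. They are orthogonal, and
$$d\langle I^\ell\rangle=\frac{\beta D}2\,dt,\qquad dM^\ell=dI^\ell+\frac\beta2\,\frac{D-1}\eps\,dt.$$
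The filtering equation recalled in Appendix~\ref{app:tools} reads
$$dz=\beta\,\pi(\cA\Phi)\,dt+\sum_\ell\Gamma^\ell\,dI^\ell,\qquad D\,\Gamma^\ell=\pi(\cB^\ell\Phi)-\frac{D-1}\eps\,z.$$
Put $\mathbf a=\eps\,(-\theta/2,0,3\nu_3,0,\dots)$ and $\mathbf b^\ell=(\ell\tau\sqrt g,\eps\nu_2,0,\dots)$. By \eqref{eq:Phi}, \eqref{eq:D} and \eqref{eq:small},
$$\pi(\cA\Phi)=-\cN z+\mathbf a+\text{small},\qquad D\,\Gamma^\ell=Sz+\mathbf b^\ell+\text{small}.$$
On the other hand, \eqref{eq:fast}, \eqref{eq:slow} and \eqref{eq:cancel} give, coordinate by coordinate,
$$dz^*=\beta\left(-\cN z^*+\mathbf a+O(g)\right)dt+\sum_\ell\Gamma_*^\ell\,dM^\ell,\qquad\Gamma^\ell_*=Sz^*+\mathbf b^\ell+O(g).$$
Since $z^*$ has three non-zero coordinates, $\|\Gamma_*^\ell\|\le C(\|z^*\|+\sqrt g)$. So $\eps^{-1}(D-1)\Gamma^\ell_*$ is small. Subtracting the two equations, we obtain
\begin{equation}\label{eq:delta}
d\delta=\beta\,(-\cN\delta+e)\,dt+\frac1D\sum_\ell\left(S\delta+e^\ell\right)dI^\ell,
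\end{equation}
where $e$, $e^+$ and $e^-$ are small.

{\it Step~4: the energy estimate.} For fixed $g$, the sequences $\Phi$, $\cA\Phi$ and $\cB^\ell\Phi$ remain bounded in norm after multiplication by any power of $\cN$. We may therefore apply It\^o's formula to each $\delta_i^2$ and sum over $i$. The drift of $\|\delta\|^2$ is
$$\beta\left(-2\|\delta\|_*^2+2\langle\delta,e\rangle+\frac1{2D}\sum_\ell\|S\delta+e^\ell\|^2\right).$$
By \eqref{eq:shift}, $\|S\delta+e^\ell\|^2\le\frac32\|\delta\|_*^2+9\|e^\ell\|^2$. Recall also that $D=1+O(\sqrt g)$. If $\eta$ is small enough and $k$ is large, the drift is thus at most $\beta(-\frac14\|\delta\|^2+C\varrho^2)$, with $\E\int_0^{\bar\sigma}\varrho^2dt=o(g)$. At time zero, $z^*_0=O(\sqrt g)$, and $z_0=-\gamma((1-\chi)H)$ tends to zero by \eqref{eq:mehler}. Consequently,
\begin{equation}\label{eq:energy}
\E\|\delta_{\bar\sigma}\|^2+\frac1g\,\E\int_0^{\bar\sigma}\|\delta_t\|^2dt\longrightarrow0.
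\end{equation}
Together with \eqref{eq:zstar}, Lemma~\ref{L2}.$(i)$ and Doob's maximal inequality, this shows that $\PP(\bar\sigma<\sigma)\to0$.

{\it Step~5: the likelihood.} Let $\Theta$ be the process $p+\tau y$ truncated to $[-g^{-1/2},g^{-1/2}]$, and let $D^*=1+\eps\sqrt g\,\Theta$. For small $\eta$, the truncation is inactive before $\bar\sigma$. By \eqref{eq:D},
$$D-D^*=\eps\delta_1+\frac\theta2\,\eps^2z_2+O(g^{3/2}R^3).$$
Let $\bP^*$ be the law on $\cG_\sigma$ under which each $Y^\ell$ has intensity $kf(m)D^*$. The relative entropy of $\bP$ with respect to $\bP^*$ on $\cG_{\bar\sigma}$ is
$$\E\int_0^{\bar\sigma}2kf\left(D\ln\frac D{D^*}-D+D^*\right)dt\le\frac C{g^2}\,\E\int_0^{\bar\sigma}(D-D^*)^2dt.$$
It tends to zero by \eqref{eq:zstar} and \eqref{eq:energy}. By Pinsker's inequality and Step~4, the total variation distance between $\bP$ and $\bP^*$ on $\cG_\sigma$ tends to zero. This remains true for the original rate function $f$.

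It remains to expand $L^*=d\bP^*/d\bQ$ under $\bQ$. Put $x=D^*-1=O(g|\Theta|)$. Then
$$\ln L^*=\int_0^\sigma x\,(dY-2kf\,dt)-\frac12\int_0^\sigma x^2\,dY+O\left(\int_0^\sigma|x|^3dY\right).$$
By Lemma~\ref{L2}.$(ii)$, the last integral has mean $O(g)$, and $\int_0^\sigma x^2(dY-2kf\,dt)$ has variance $O(g^2)$. By the same lemma, the truncation is inactive with probability tending to one. Hence
$$\ln L^*=\sqrt g\int_0^\sigma(p+\tau y)\,dM-\int_0^\sigma f'\,(p+\tau y)^2dt+o_\bQ(1).$$
With \eqref{eq:avg}, this proves the result on $\Omega_0$. We conclude by letting $J_0\uparrow J$. \qed

\subsection{Proof of Proposition~\ref{P3}}

We work in the filtration of the whole system. Change the intensity of $Y$ from $2kf_1(X)$ to $2kf(m)$, without changing the marks or the rule for $X^{\rm hid}$. Under the new probability, the data have law $\bQ$. The log-density at time $\sigma$ of the old probability with respect to the new one is
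$$\int_0^\sigma\ln F\,(dY-2kfF\,dt)+\int_0^\sigma2kf\,(F\ln F-F+1)\,dt.$$
We bound it under the old probability, on the event $\{\zeta_R>\sigma\}$. Since $|F-1|\le C\sqrt g\,|\xi|$, the first term has a bracket at most $CR^2/g$, and the second one is at most $Cg^{-1}\int_0^\sigma\xi_t^2dt$. By Lemma~\ref{L1}, before $\zeta_R$ the process $\xi^2$ has drift $\beta(2-2\xi^2+o(1))$, and its martingale part has a bracket at most $CR^2/g$. Hence $\int_0^\sigma\xi_t^2dt\le C$ with probability tending to one. The density is therefore at most $e^{C/g}$ outside an event of probability $o(1)$, which proves the claim. \qed

\section{Proof of Theorems~\ref{T1}.$(i),(iii)$ and~\ref{T2}}\label{sec:known}

\begin{proposition}\label{P4}
Consider marked systems with $k\to\infty$, $\varsigma$ fixed and $\tau\to\tau_\infty\in\R$. Then $\bP$ and $\bQ$ are mutually contiguous, and $m$ converges in law to $\bar X$ under $\bP$. The total variation distance between the laws of $(Y^+,Y^-)$ in the marked system and in the limit system converges to
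$$\E\left[\Psi\left(\sqrt{\tau_\infty^2\Lambda+\varsigma^2\,\Xi/36}\right)\right].$$
\end{proposition}

\begin{proof}
By Propositions~\ref{P1} and~\ref{P2}, $L$ converges in law under $\bQ$ to a positive variable $\mathcal L$. Given $\bar X$, this variable is the Cameron--Martin density that adds to $(W,\tilde W)$ the drift $\sqrt{f'}\,(u_\varsigma/2,\tau_\infty)$, evaluated at $\bar X_t$. In particular $\E[\mathcal L\,|\,\bar X]=1$. Since $\E_\bQ[L]\le1$, the variables $L$ are uniformly integrable, and the singular part of $\bP$ has vanishing mass. This gives the first two claims.

The same holds, jointly, for the density $\bar L$ of the limit system. So $\frac12\E_\bQ|L-\bar L|$ converges to the expected distance between two Gaussian shifts. The squared norm of the difference of their drifts is
$$\int_0^T\left[f'\left(\tfrac14(u_\varsigma-u_0)^2+\tau_\infty^2\right)\right](\bar X_t)\,dt=\frac{\varsigma^2}{36}\,\Xi+\tau_\infty^2\Lambda.$$
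Finally, by Proposition~\ref{P1}.$(ii)$ and uniform integrability, $L$ and $\bar L$ are within $o(1)$ in $L^1(\bQ)$ of functions of $(Y^+,Y^-)$. Removing $m_0$ from the data thus changes the distance by $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}.$(i)$ and $(iii)$]
It is enough to consider sequences $k=k_N$ along which $k$ is bounded or tends to infinity, and along which $k^{3/2}/N$ converges in $[0,\infty]$.

Suppose that $k\to\infty$. For $r=0$, the labels are independent of everything else, and Proposition~\ref{P4} with $\varsigma=\tau=0$ gives $(iii)$. For $r=1$, the labels are the types. Given the times and the types, the particles that emit the spikes are independent and uniform within each type, in both systems. So $d^{\rm typ}_{N,k}$ is the distance between the laws of $(Y^+,Y^-)$, and Proposition~\ref{P4} gives $(i)$ when $k^{3/2}/N$ has a finite limit. When this limit is infinite, \eqref{eq:mono} gives $\liminf d^{\rm typ}_{N,k}\ge\E[\Psi(x\sqrt\Lambda)]$ for every $x>0$. Both sides of $(i)$ then tend to one.

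If $k$ is bounded, the three distances are eventually at most $d^{\rm typ}_{N,\lfloor\sqrt N\rfloor}$, which tends to zero. This case is therefore settled for $(ii)$ and for the contiguity as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
In both systems, given the event times, the particles that emit the spikes are independent and uniform. The distance is thus that between the pooled records, and Proposition~\ref{P4} applies with $\tau=0$.
\end{proof}

\section{Proof of Theorem~\ref{T1}.$(ii)$: hidden types}\label{sec:hidden}

We begin with a result on the cube $\{-1,1\}^n$, equipped with the uniform law. Let $\sT_r$ be the operator that averages a function after multiplying each coordinate by an independent sign of mean $r$. Let $\omega$ be uniform among the vectors of $\{-1,1\}^{2k}$ with zero sum. For a function $\phi$ on the cube, define
$$\sK\phi(i_1,\dots,i_n)=\E\left[\phi(\omega_{i_1},\dots,\omega_{i_n})\right]$$
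on $\{1,\dots,2k\}^n$, which is also equipped with the uniform law. Both $\sT_r$ and $\sK$ are contractions in $L^1$ and preserve probability densities. For $c\in[-1,1]^n$, let $\phi_c(\ell)=\prod_j(1+c_j\ell_j)$.

The next lemma says that $\sK\phi$ is determined by a very noisy version of $\phi$.

\begin{lemma}\label{L3}
Let $k\to\infty$ and $g=k^{-1/2}$. Let the integer $n$, the probability density $\phi$, the vector $c\in[-1,1]^n$ and the number $\lambda\ge0$ depend on $k$, with $\lambda$ bounded. Assume that
\begin{itemize}
\item[$(a)$] $\|\phi\,\mathbf 1_{\{\phi>e^{C/g}\}}\|_1\to0$ for some constant $C$,
\item[$(b)$] $\max_j|c_j|\to0$,
\item[$(c)$] $\sT_{\sqrt g}\,\phi-\exp\big(\sqrt g\sum_jc_j\ell_j-\lambda/2\big)\to0$ in probability.
\end{itemize}
Then $\|\sK\phi-\sK\phi_c\|_1\to0$, and the L\'evy distance between the laws of $\sK\phi_c$ and $\exp(\lambda G/2-\lambda^2/8)$ tends to zero.
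\end{lemma}

\begin{proof}
We may assume that $\lambda$ converges, and we keep the same letter for its limit. By $(a)$, we may also replace $\phi$ by $\phi\,\mathbf 1_{\{\phi\le e^{C/g}\}}$, whose mass tends to one. Then $\|\phi\|_{1+s}\le e^{Cs/g}$ for $s\ge0$, and hypercontractivity \eqref{eq:hyper} gives
\begin{equation}\label{eq:hc}
\|\sT_{\sqrt g}\,\phi\|_4\le e^{3C},\qquad\|\sT_{\sqrt r}\,\phi\|_2^2\le e^{2Cr/g}\quad(0\le r\le1).
\end{equation}

{\it Step~1: Fourier weights.} The sum $\Sigma=\sqrt g\sum_jc_j\ell_j$ is symmetric, and by $(c)$ it is bounded above in probability. So it is tight. By $(b)$ and the central limit theorem, $g\sum_jc_j^2$ is then bounded, and $e^\Sigma$ is bounded in $L^4$. With \eqref{eq:hc}, this shows that $(c)$ holds in $L^2$. Taking expectations, we find
\begin{equation}\label{eq:c2}
g\sum_jc_j^2\longrightarrow\lambda.
\end{equation}
Hence $\sT_{\sqrt g}\,\phi_c=\prod_j(1+\sqrt g\,c_j\ell_j)=\exp(\Sigma-\lambda/2+o(1))$, and $\psi=\phi-\phi_c$ satisfies $\|\sT_{\sqrt g}\,\psi\|_2\to0$.

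Let $\mathsf w_d$ be the sum of the squares of the Fourier--Walsh coefficients of $\psi$ of degree $d$, so that $\|\sT_{\sqrt r}\,\psi\|_2^2=\sum_dr^d\mathsf w_d$. Using \eqref{eq:hc}, \eqref{eq:c2} and $\|\sT_{\sqrt r}\,\phi_c\|_2^2=\prod_j(1+rc_j^2)$, we obtain
\begin{equation}\label{eq:weights}
g^d\mathsf w_d\to0\quad\text{for each }d,\qquad\sum_dr^d\mathsf w_d\le4e^{C'r/g}\quad(0\le r\le1).
\end{equation}

{\it Step~2: overlaps.} Let $\omega^1,\omega^2,\dots$ be independent copies of $\omega$. For a finite non-empty set $A$ of indices, put
$$r_A=\frac1{2k}\sum_{i=1}^{2k}\prod_{l\in A}\omega^l_i.$$
Then $r_A=0$ if $|A|=1$. Conditioning on all the vectors but one and using \eqref{eq:hoeff}, we get
\begin{equation}\label{eq:subg}
\E\left[e^{x\,r_A/g}\right]\le e^{x^2/2}\qquad(x\in\R).
\end{equation}
Moreover, the variables $r_A/g$ with $|A|=2$ converge jointly to independent $\mathcal N(0,1/2)$ variables. For vectors of independent signs, this is the central limit theorem. Such a vector becomes a copy of $\omega$ when the excess of its majority sign is flipped at uniformly chosen places. This changes $O(\sqrt k)$ coordinates on average, so it changes the scalar product of two vectors by a term with second moment $O(\sqrt k)=o(k)$.

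{\it Step~3: comparison of $\sK\phi$ and $\sK\phi_c$.} Given $\omega^1$ and $\omega^2$, and for a uniform index $i$, the variables $\omega^1_i,\omega^2_i$ are uniform signs with correlation $r=r_{\{1,2\}}$. Therefore
$$\|\sK\psi\|_2^2=\E\Big[\sum_dr^d\mathsf w_d\Big]\le\sum_d(xg)^d\mathsf w_d+4\,\E\left[e^{C'|r|/g}\,\mathbf 1_{\{|r|>xg\}}\right]$$
for every $x>0$. For fixed $x$, each term of the sum on the right tends to zero by \eqref{eq:weights}. The terms with $d>d_0$ add up to at most $2^{-d_0}\cdot4e^{2C'x}$, so the whole sum tends to zero. By \eqref{eq:subg}, the last expectation is small for large $x$, uniformly in $k$. This proves the first claim.

{\it Step~4: the law of $\sK\phi_c$.} For $s\in\mathbb C$, write $K(s)=\sK\phi_{sc}=\sum_ds^dK_d$. Averaging first over $i_1,\dots,i_n$, we find
$$\E\left[K(s_1)\cdots K(s_\nu)\right]=\E\prod_{j=1}^n\Big(1+\sum_{A\subset\{1,\dots,\nu\},\,|A|\ge2}c_j^{|A|}\,r_A\prod_{l\in A}s_l\Big).$$
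For bounded $s_l$, the modulus of the product is at most $\exp(C\sum_A|r_A|/g)$, which is uniformly integrable by \eqref{eq:subg}. By $(b)$ and \eqref{eq:c2}, the product differs from
$$\exp\Big(\lambda\sum_{l<l'}s_ls_{l'}\,r_{\{l,l'\}}/g\Big)$$
by a term that tends to zero in probability. By Step~2, the expectation converges to $\exp(\frac{\lambda^2}4\sum_{l<l'}s_l^2s_{l'}^2)$. These are the mixed moments of the family
$$\exp\left(s^2G_\lambda-s^4\lambda^2/8\right)=\sum_ds^dP_d(G_\lambda),\qquad G_\lambda=\lambda G/2,$$
where the $P_d$ are polynomials and $P_2(x)=x$.

The convergence is locally bounded in $(s_1,\dots,s_\nu)$, so the Taylor coefficients converge. All the mixed moments of the $K_d$ thus converge to those of the $P_d(G_\lambda)$. It follows that $K_2$ converges in law to the Gaussian variable $G_\lambda$, and that $\|K_d-P_d(K_2)\|_2\to0$ for each $d$. Finally, $\E[K(s_1)K(s_2)]$ depends only on $s_1s_2$, so the $K_d$ are orthogonal and
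$$\Big\|\sum_{d>d_0}K_d\Big\|_2^2\le4^{-d_0}\,\E\left[K(2)^2\right]\le C4^{-d_0}.$$
Hence $K(1)$ converges in law to $\exp(G_\lambda-\lambda^2/8)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}.$(ii)$ and of the contiguity]
We may assume that $k\to\infty$ and that $\rho=k/N$ converges to some $\rho_\infty$. Let $\bP_r$ be the law of the data in the network when the labels have correlation $r$ with the types, and let $L_r$ be the density of its absolutely continuous part with respect to $\bQ$. Let $\phi$ be the conditional density of the types of the $n$ spikes, given $m_0$ and the event times. Then
\begin{equation}\label{eq:Pr}
d\bP_r=(\sT_r\phi)(\ell_1,\dots,\ell_n)\,d\bP_0.
\end{equation}
In the anonymous record, the vector of the types of the $2k$ listed particles is an independent copy of $\omega$. Each spike is assigned uniformly to one of the $k$ particles of its type. Given $m_0$ and the times, the indices $(i_1,\dots,i_n)$ of the emitting particles therefore have density $\sK\phi$. In the limit system they are uniform.

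We check that the assumptions of Lemma~\ref{L3} hold in probability on $\Omega_0$. We use the vector $\tilde c=\sqrt\rho\,(c_j)_j$, with $c_j$ from Proposition~\ref{P1}, and $\lambda=\rho\int_0^Tf'(m_t)\,dt$. By Proposition~\ref{P4}, $\bP_0$ and $\bQ$ are mutually contiguous, and $\lambda$ converges in law to $\rho_\infty\Lambda$ under $\bP_0$. Condition $(b)$ follows.

For $(c)$, take $r=\sqrt g$. Then $\tau=\sqrt\rho$ is bounded, even when $k=N$. By \eqref{eq:Pr} and Proposition~\ref{P2},
$$\sT_{\sqrt g}\,\phi=\frac{L_{\sqrt g}}{L_0}=\exp\left(\sqrt\rho\,\tilde\Delta-\frac\lambda2\right)+o_\bQ(1),$$
and we conclude with Proposition~\ref{P1}.$(ii)$.

For $(a)$, let $C$ be the constant given by Proposition~\ref{P3} for $\bP_1$, and let $E=\{\phi>e^{2C/g}\}$. The variable $L_0$ does not depend on the labels, so $\bP_1(L_0<g)=\bP_0(L_0<g)\to0$. By Markov's inequality, $\bP_0(E)\le e^{-2C/g}$. Hence
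$$\bP_1(E\cap\Omega_0)\le e^{C/g}\,\bQ(E,\,L_0\ge g)+o(1)\le g^{-1}e^{C/g}\,\bP_0(E)+o(1)\longrightarrow0,$$
which is $(a)$ in expectation.

Lemma~\ref{L3} holds for every deterministic sequence. So its conclusions hold with any prescribed accuracy once $1/k$ and the errors in $(a)$--$(c)$ are small enough, uniformly for bounded $\lambda$. We apply it given $m_0$ and the times, and then let $J_0\uparrow J$. It shows that replacing $\sK\phi$ by $\sK\phi_{\tilde c}$ changes the law of the anonymous record by $o(1)$. The new density does not involve $m_0$. By Theorem~\ref{T1}.$(iii)$, we can also replace the law of the event times by that of the limit system.

Up to $o(1)$ in total variation, the anonymous record of the network thus has density $\sK\phi_{\tilde c}$ with respect to that of the limit system. Under the latter, this density converges in law to
$$\exp\left(\frac{\rho_\infty\Lambda}2\,G-\frac{\rho_\infty^2\Lambda^2}8\right),$$
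with $G$ independent of $\Lambda$. This variable is positive and has mean one, so Le Cam's first lemma gives the mutual contiguity. Finally,
$$d^{\rm ano}_{N,k}=\E\left[(1-\sK\phi_{\tilde c})_+\right]+o(1)\longrightarrow\E\left[\Psi(\rho_\infty\Lambda/2)\right],$$
which ends the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Two CIR processes with the same $a$ and the same initial law, both satisfying the Feller condition, have equivalent laws on $[0,T]$ (see \cite{cfy}). The anonymous records of the two limit systems are the images of these fixed laws by the same Markov kernel, so they are mutually contiguous. Theorem~\ref{T1} transfers this property to the two networks. An estimator that converges in probability to a constant under one of them then converges to the same constant under the other.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{L1}: expansion of the generator}\label{app:gen}

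In this proof, the terms $O(\cdot)$ may contain a fixed power of $1+|\xi|$. We have $X=m+g\xi/\eps\in J_1$ and $gf'/f=\eps^2$, so
\begin{equation}\label{eq:F}
F=1+\eps\xi+\frac\theta2\,\eps^2\xi^2+O(\eps^3|\xi|^3).
\end{equation}
Also $g(\ln\eps)'=-\kappa\eps^2$. At a recorded event, $m$ jumps by $g$ and $X-m$ jumps by $g(U-1)$. Hence $\xi^+=(\xi+\eps(U-1))\,\eps(m+g)/\eps(m)$, that is,
$$\xi^+-\xi=\eps(U-1)-\kappa\eps^2\xi-\kappa\eps^3(U-1)+O(\eps^4).$$
In particular $|\xi^+-\xi|\le C\sqrt g$. These events occur at rate $\beta F/\eps^2$. Between them, and apart from the hidden noise, $\xi$ moves with velocity $\beta(1/\eps+\kappa\xi+O(g))$. The hidden noise contributes $0$, $\beta F(1-\rho)$, $0$ and $\beta\,O(g)$ to the first four infinitesimal moments of $\xi$.

We have $\E[U-1]=-1$, $\E[(U-1)^2]=1+\rho$ and $\E[(U-1)^3]=\varsigma-3\rho-1$. After division by $\beta$, the first three infinitesimal moments are therefore, up to $O(g)$,
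\begin{align*}
\frac1\eps+\kappa\xi+F\left(-\frac1\eps-\kappa\xi+\kappa\eps\right)&=-\xi+\eps\left(\kappa-\frac{\xi^2}2\right),\\
F\left(1+\rho+2\kappa\eps\xi\right)+F(1-\rho)&=2+2(1+\kappa)\eps\xi,\\
F\eps\,(\varsigma-3\rho-1)&=\eps\,(\varsigma-3\rho-1).
\end{align*}
In the first line we used $\kappa+\theta/2=1/2$. The fourth moment is $O(g)$. Taylor's formula gives the expansion of $\cA\varphi$.

Next, $\E[U-1|\ell]=-1+\ell\tau\sqrt g$ and $\E[(U-1)^2|\ell]=1+\rho+O(\sqrt g)$. So, with an error of order $g^{3/2}$,
$$\E[\varphi(\xi^+)|\ell]=\varphi+\left(-\eps+\ell\tau\sqrt g\,\eps-\kappa\eps^2\xi\right)\varphi'+\frac{1+\rho}2\,\eps^2\varphi''.$$
Multiplying by \eqref{eq:F} gives the expansion of $\cB^\ell\varphi$. \qed

\section{Proof of Lemma~\ref{L2}: a priori estimates}\label{app:apriori}

Suppose that a non-negative process $\mathcal V$, with $\E[\mathcal V_0]\le C$, has a drift at most $(C-c\mathcal V)/g$ up to a stopping time $\sigma'\le t$. By Dynkin's formula and localization,
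\begin{equation}\label{eq:dynkin}
\E[\mathcal V_{\sigma'}]+\frac cg\,\E\int_0^{\sigma'}\mathcal V_s\,ds\le C+\frac{Ct}g.
\end{equation}

For $(i)$, take $\varphi(x)=e^{4x^2/9}$, which is $\gamma$-integrable. By Lemma~\ref{L1}, uniformly for $|\xi|\le6R$,
$$\cA\varphi=\left(\tfrac89-\tfrac8{81}\xi^2+o(1)\right)\varphi\le C-\varphi.$$
We apply \eqref{eq:dynkin} to $\varphi(\xi_t)$ with $\sigma'=\sigma\wedge\zeta_x$, for $x\le6R$. This gives $\PP(\zeta_x\le\sigma)\le Cg^{-1}e^{-4x^2/9}$, and the first claim follows with $x=R$. Since $w^2\le\varphi\wedge e^{4R^2}$, we also have
$$\E\int_0^\sigma w(\xi_t)^2dt\le\E\int_0^{\sigma\wedge\zeta_{6R}}\varphi(\xi_t)\,dt+Te^{4R^2}\,\PP(\zeta_{6R}\le\sigma)\le C+Cg^{-1}e^{-12R^2}.$$

For $(ii)$, the processes $M$ and $\tilde M$ have drifts $O(\beta)$, and jumps of size $\eps$ at rate $O(\beta/\eps^2)$. By It\^o's formula and Young's inequality, the drifts of $q^4$, $y^4$ and $p^4$ are respectively at most
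$$\beta\,(C-q^4),\qquad\beta\,(C-y^4),\qquad\beta\,(C_1q^4-p^4).$$
So \eqref{eq:dynkin} applies to $\mathcal V=1+(C_1+1)q^4+p^4+y^4$, which gives the first two bounds. The third one follows by stopping when $V$ first exceeds $x$. \qed

\section{Classical tools}\label{app:tools}

\paragraph{Filtering with point process observations} (see \cite[Chapter~IV]{bremaud}). Let $Z$ be a bounded semimartingale with a bounded drift $A$, and let the $Y^\ell$ have intensities $\lambda^\ell$ bounded above and away from zero. Let $Z^\ell_t$ be the predictable mean value of $Z_t$ when $Y^\ell$ jumps at time $t$. Then
$$d\pi_t(Z)=\pi_t(A)\,dt+\sum_\ell\left(\frac{\pi_{t-}(\lambda^\ell Z^\ell)}{\pi_{t-}(\lambda^\ell)}-\pi_{t-}(Z)\right)\left(dY^\ell_t-\pi_t(\lambda^\ell)\,dt\right).$$
Common jumps of $Z$ and $Y^\ell$ are allowed. Indeed, $\pi(Z)-\int\pi(A)\,dt$ is a $(\cG_t)$-martingale, hence an integral with respect to the compensated counts. The integrands are identified by the equality $\E\int v\,\pi(Z)\,dY^\ell=\E\int vZ^\ell\lambda^\ell dt$, valid for every bounded $(\cG_t)$-predictable process $v$.

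\paragraph{Hypercontractivity} (see \cite{bonami} and \cite[Chapters~9 and~10]{odonnell}). For every function $\phi$ on $\{-1,1\}^n$, every $s\ge1$ and every $r\in[0,1]$,
\begin{equation}\label{eq:hyper}
\|\sT_r\phi\|_s\le\|\phi\|_{1+(s-1)r^2}.
\end{equation}

\paragraph{Sampling without replacement} (see \cite[Theorem~4]{hoeffding}). Hoeffding's exponential bound for independent draws also holds for draws without replacement. For $v\in[-1,1]^{2k}$ and $x\in\R$, it gives
\begin{equation}\label{eq:hoeff}
\E\Big[\exp\Big(x\sum_{i=1}^{2k}v_i\omega_i\Big)\Big]\le e^{2kx^2}.
\end{equation}

\end{document}
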